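# The Price of Trialing Once: Validating Future ML Models When Users Judge Performance by Unknown Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a machine learning (ML) decision aid depends on how far its users trust it. Existing methods that account for trust when reusing a randomized trial require the analyst to name the performance metric that drives it, and generally return bounds. We study what can be learned when that metric is unknown. In our model, each user sees $T$ independent cases and forms an unobserved good or bad impression of each output by an unknown rule. The user may respond to this history in any way. We assume that the trial has two reference advisors that cover the outputs of the future model and bracket its perceived performance. For binary outputs, the true label and its opposite serve for every model, provided users do not prefer errors.

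We show that one trial, designed without knowledge of the future model, then estimates its value at the parametric rate. With $k$ unobserved user types, the minimax number of users for error $\varepsilon$ is $\Theta_k(T^{4k-2}/\varepsilon^2)$ for large $T$ and small $\varepsilon$, even among adaptive designs. If users track $d$ known subgroups, the exponent increases by $(d-1)/2$, up to a logarithmic factor. With one subgroup and no limit on the number of types, the cost at fixed small error is $T^{\Theta(\sqrt T)}$.

## 1 Introduction

ML models that advise clinicians are updated more often than they can be tested in randomized controlled trials (RCTs). Chen and Oberst [2025] asked whether one trial could also validate later models. They pointed out that matching outputs case by case is insufficient, because the same alert has a different effect when it comes from a model that users have learned to distrust. Assuming that trust is a monotone function of a known performance metric, they derived tight bounds on the value of an untrialed model.

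Two questions remain. First, the metric belongs to the users, and the analyst rarely knows it. One clinician counts missed emergencies, while another counts mistakes on cases that look easy. A model can improve on the analyst's metric while getting worse on theirs. Second, the bounds take the trial as given and may be wide. They do not tell us whether some trial would determine the value of every future model, or how large it would have to be.

We answer both questions for users who learn from a finite number of good or bad experiences. Our trial randomizes each output between two reference advisors. Once a new model has been built, we look back and find that some users happened to receive advice agreeing with it slightly more often than others. These chance differences reveal how users would rate the new model relative to the references. Other arms reveal how users behave at that rating. No user needs to have seen a sequence of outputs close to the one the new model would produce.

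Our contributions are as follows:

- We give a non-adaptive design and an estimator for the value of any model that is covered and bracketed by the references (Theorem 3.1). We need no knowledge of the metrics, no monotonicity of outcomes in trust, no neutral action, and no separation between user types.
- We prove a lower bound against adaptive designs that has the same exponent of $T$ for every number of types and subgroups (Theorem 3.2).
- We determine the cost when the number of types is unrestricted (Theorem 3.3) and when the subgroups are unknown (Proposition 3.4).

The table summarizes the minimax rates for binary outputs with labels available during the trial, for large $T$ and small $\varepsilon$. A dedicated trial of one model needs order $\varepsilon^{-2}$ users.

| How users judge the model | Users needed to trial once |
|---|---|
| One type with an unknown metric | $\Theta(T^2/\varepsilon^2)$ |
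| $k$ unobserved types | $\Theta_k(T^{4k-2}/\varepsilon^2)$ |
| $k$ types, $d$ known subgroups | $T^{4k-2+(d-1)/2}/\varepsilon^2$, up to $O_{k,d}(\log T)$ |
| Unrestricted types, one subgroup, fixed $\varepsilon$ | $T^{\Theta(\sqrt T)}$ |
| One type, two arbitrary unknown subgroups | $\Theta(2^T/\varepsilon^2)$ |

**Related literature:** The closest works are Chen and Oberst [2025] and Zhang et al. [2026]. The latter adds subgroup performance and a counterfactual correctness assumption. It estimates performance from data, but the analyst still chooses the metric, and the conclusion is still a bound. Wang and Baiocchi [2026] design trials for users who adapt under repeated exposure to one fixed algorithm.

Our problem is also one of off-policy evaluation with carryover, where importance weighting has a cost exponential in $T$. Known remedies assume mixing [Hu and Wager, 2023], additive or low-order spillovers [Zhang and Imai, 2023], or a mixture of a few tabular Markov processes [Kwon et al., 2024]. We allow unlimited memory and interactions of all orders. We instead restrict what a user retains from each case.

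We borrow several tools. The trial is a randomized saturation design [Hudgens and Halloran, 2008]. With one type, our identification argument is a version of the ratio-of-derivatives argument for single-index models [Stoker, 1986]. The role of $2k-1$ moments is classical for mixtures [Lindsay, 1989] and also appears in Kwon et al. [2024]. Wu and Yang [2020] use Newton interpolation to compare mixing distributions. Estimating such a distribution costs $\varepsilon^{-(4k-2)}$ samples [Heinrich and Kahn, 2018], whereas here that exponent falls on $T$. Our lower bounds use moment matching and its duality with polynomial approximation [Lepski et al., 1999].

## 2 Model and Problem Setup

**Notation:** A case $Z=(X,O)$ consists of model inputs $X$ and a true label $O$. A known function assigns it to a subgroup $J(Z)\in\{1,\dots,d\}$. Outputs $A$ lie in a finite set. A *policy* $b(a\mid z)$ is a distribution over outputs for each case, and a *model* is a policy that depends only on $X$. Each user sees $T$ cases and then an index case, numbered $T+1$, whose outcome is $Y$. The symbols $C$ and $c$ denote positive constants that depend only on their subscripts.

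**Assumption 2.1 (Data Generating Process).** Users $U$ are drawn independently from a population. Given $U$, the cases $Z_1,\dots,Z_{T+1}$ are independent with law $P_U$. After seeing output $A_t$, the user forms an *impression*
$$S_t=\mathbf 1\{\epsilon_t\le s_U(Z_t,A_t)\},\qquad t=1,\dots,T,$$
where $s_U$ takes values in $[0,1]$. Writing $J_t=J(Z_t)$, the outcome is
$$Y=f_U\big(Z_{T+1},A_{T+1},(J_t,S_t)_{t\le T},\epsilon_Y\big)\in[0,1].$$
The noise variables are uniform on $[0,1]$, and are independent of one another, of the users and cases, and of the trial's randomization.

The trial records cases, outputs, its own randomization and $Y$. It observes neither $U$ nor the impressions, and $P_U,s_U,f_U$ are unknown. The function $f_U$ may weigh recent cases more heavily, react to streaks, or abandon the model after one mistake. If the subgroup is the binary label and impressions record correctness, the user may track any function of the confusion matrix, including precision.

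User $U$ perceives the performance of policy $b$ in subgroup $r$ as
$$M_{U,r}(b)=\mathbb E_{A\sim b(\cdot\mid Z)}[s_U(Z,A)\mid U,\ J(Z)=r].$$
When $d=1$ and $(P_U,s_U)$ is common to all users, deploying a fixed model gives an instance of the causal model of Chen and Oberst [2025]. Our assumption is narrower than theirs in specifying how performance reaches the user. It is broader in allowing the metric to be unknown and to vary among users.

**Example 1 (Reader Study).** Outputs and labels are binary, and the investigator knows the labels. Advisor $b_1$ reports $O$ and advisor $b_0$ reports $1-O$. Users do not prefer errors: $s_U(z,o)\ge s_U(z,1-o)$ for every $z=(x,o)$.

**Example 2 (Correcting a Deployed Model).** Advisor $b_0$ is a deterministic deployed model. Advisor $b_1$ reports the true label, obtained during the trial from an expensive reference test.

## 3 Identification and Bounds

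**Goal:** We want the policy value $V(\pi_e)=\mathbb E[Y(\pi_e)]$, the mean outcome when a new model $\pi_e$ supplies all $T+1$ outputs. The model is revealed only after the trial.

**Assumption 3.1 (Reference Advisors).** The trial can use two known policies $b_0,b_1$ such that:

- (a) *Coverage:* $\pi_e(a\mid z)\le\kappa\{b_0(a\mid z)+b_1(a\mid z)\}$ for all $a,z$ and a known $\kappa\ge1$.
- (b) *Bracketing:* $M_{U,r}(\pi_e)$ lies between $M_{U,r}(b_0)$ and $M_{U,r}(b_1)$, for every user and every subgroup of positive probability.

**Examples 1 and 2 (continued).** In Example 1, the assumption holds with $\kappa=1$ for **every** model. In Example 2, it holds with $\kappa=1$ for every update that only corrects errors of the deployed model, provided users do not prefer errors. Mixing the two advisors of Example 2 never introduces a new error.

**Assumption 3.2 (User Types).** The pair $(P_U,s_U)$ takes at most $k$ values.

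Types are unobserved and may be arbitrarily rare or similar. The response $f_U$ may still differ for every user.

For $\lambda\in[0,1]^d$, let $b_\lambda$ be the policy that follows $b_1$ with probability $\lambda_{J(z)}$ and follows $b_0$ otherwise. Let $F_U(\lambda)$ be the mean outcome of user $U$ when $b_\lambda$ supplies the first $T$ outputs and $\pi_e$ supplies the last. This is a polynomial in $\lambda$.

By bracketing, there is a point $\theta_U\in[0,1]^d$, depending only on the user's type, such that $(J_t,S_t)$ has the same law under $\pi_e$ as under $b_{\theta_U}$. We call $\theta_U$ the user's *rating* of the new model. Hence
$$V(\pi_e)=\mathbb E[F_U(\theta_U)].\tag{1}$$
Neither $F_U$ nor $\theta_U$ is observed, but the following combinations can be estimated.

**Definition 3.1 (Swap Effects).** For $\lambda,\mu_1,\dots,\mu_j\in[0,1]^d$, let
$$D_j(\lambda;\mu_{1:j})=\frac1{j!}\,\mathbb E\big[\nabla^jF_U(\lambda)[\theta_U-\mu_1,\dots,\theta_U-\mu_j]\big].$$
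Here $\nabla^jF(\lambda)[v_1,\dots,v_j]$ is the mixed directional derivative, and $D_0(\lambda)=\mathbb E[F_U(\lambda)]$. Also let
$$I_j(\mu_{1:j+1})=\mathbb E_\alpha\Big[D_j\Big(\sum_{i=1}^{j+1}\alpha_i\mu_i;\ \mu_{1:j}\Big)\Big],$$
where $\alpha$ is uniform on the probability simplex.

For example, start from a history generated by $b_\lambda$. Then $D_1(\lambda;\mu)$ is the effect of using $\pi_e$ instead of $b_\mu$ on one past case, summed over the $T$ positions.

**Proposition 3.1 (Identification).** Suppose Assumptions 2.1, 3.1 and 3.2 hold, and define
$$Q(\mu_{1:k})=\max_{k\le j\le 2k-1}\ \sup_{\lambda,\mu_{k+1},\dots,\mu_j\in[0,1]^d}|D_j(\lambda;\mu_{1:j})|.$$
Then $\min Q=0$, and for all $\mu_1,\dots,\mu_k\in[0,1]^d$,
$$\Big|V(\pi_e)-\sum_{j=0}^{k-1}I_j(\mu_{1:j+1})\Big|\le k\,Q(\mu_{1:k}).\tag{2}$$

With one type, the recipe is to find a mixture $b_\mu$ that can be swapped for the new model without any effect, and to report $D_0(\mu)$. The bound (2) has no denominator. The ratings themselves may therefore be poorly determined without affecting our estimate of the value.

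**How can swap effects be estimated?** Put $\bar T=100T$, and form the grid of points
$$\ell^2/\bar T\quad\text{and}\quad 1-\ell^2/\bar T,\qquad \ell=1,\dots,\lfloor\sqrt{\bar T/2}\rfloor.$$
We call $\ell$ the *rank* of such a point. The trial has one arm for each vector $\beta$ of $d$ grid points. In arm $\beta$, output $A_t$ is drawn from $b_{R_t}$, using independent coins $R_t\sim\mathrm{Bernoulli}(\beta_{J_t})$ for $t\le T$ and $R_{T+1}\sim\mathrm{Bernoulli}(1/2)$. Appendix A.2 gives the arm sizes and the weighting estimators.

Throughout, $\varepsilon,\sigma,\delta\in(0,1)$. We write $\mathcal L=\log(2/\delta)$ if $d=1$, and $\mathcal L=\log(2T/\delta)$ if $d\ge2$.

**Proposition 3.2 (Estimation).** Suppose Assumptions 2.1 and 3.1 hold, and let $m\ge1$. With at most
$$(C_d\kappa)^{2m+2}\,T^{2m+(d-1)/2}\,\sigma^{-2}\mathcal L$$
users, this trial yields estimates $\hat D_0,\dots,\hat D_m$ such that, with probability at least $1-\delta$, we have $|\hat D_j-D_j|\le\sigma$ for all $j\le m$ and all arguments.

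Take $m=2k-1$ and $\sigma=\varepsilon/(3k)$. Define $\hat Q$ and $\hat I_j$ by substituting $\hat D_j$ for $D_j$, and set
$$\hat\mu\in\arg\min\hat Q,\qquad \hat V(\pi_e)=\sum_{j=0}^{k-1}\hat I_j(\hat\mu_{1:j+1}).$$

**Theorem 3.1 (One Trial Suffices).** The design above depends only on $(b_0,b_1,J,T,k,\kappa,\varepsilon,\delta)$ and enrolls at most
$$(C_d\kappa)^{4k}\ \frac{T^{4k-2+(d-1)/2}}{\varepsilon^2}\ \mathcal L$$
users. For every population and model satisfying Assumptions 2.1, 3.1 and 3.2,
$$P\big(|\hat V(\pi_e)-V(\pi_e)|\le\varepsilon\big)\ge1-\delta.$$

In Example 1, the trial contains no ML model at all, yet it gives a finite-sample confidence interval for any model built afterwards. Replacing $\delta$ by $\delta/|\mathcal C|$ makes the intervals simultaneous over any fixed finite class $\mathcal C$ of eligible models. They then remain valid for a model chosen from $\mathcal C$ using the trial data.

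**Remark 3.1.** Suppose that, for every user, $b_0$, $b_1$ and $\pi_e$ coincide outside a set of cases of probability at most $p$. Then $T$ can be replaced by $\max(1,pT)$ in the grid and in the sample size. In Example 2, $pT$ bounds the expected number of errors that the deployed model shows a user.

The same data can contradict our assumptions, although they cannot confirm them.

**Proposition 3.3 (Falsification).** The test that rejects Assumptions 2.1, 3.1 and 3.2 jointly when $\hat Q(\hat\mu)>\varepsilon/(3k)$ has level at most $\delta$.

**Can any trial be smaller?** Consider Example 1 with $X\in(0,1]$ and $J=\lceil dX\rceil$. We allow a design to see all cases and labels in advance. It treats users one at a time, choosing their outputs by any randomized rule based on the cases and earlier outcomes. The estimator is given $\pi_e$, but the design is not.

Let $n^*(T,k,d,\varepsilon)$ be the least number of users for which some design and estimator have error at most $\varepsilon$ with probability at least $9/10$, for every model and every population with at most $k$ types.

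**Theorem 3.2 (Tightness).** For each $k,d\ge1$ there are $T_0$ and $\varepsilon_0>0$ such that, for $T\ge T_0$ and $\varepsilon\le\varepsilon_0$,
$$n^*(T,k,d,\varepsilon)\ge c_{k,d}\ \frac{T^{4k-2+(d-1)/2}}{\varepsilon^2}.$$
When $d=1$, the bound holds even if outcomes are nondecreasing in the impressions and do not depend on them when $A_{T+1}=0$.

Theorem 3.1 is thus optimal up to constants depending on $k$ when $d=1$, and up to a factor $O_{k,d}(\log T)$ otherwise. For $d=1$, the analogues of the monotonicity and neutral action assumptions of Chen and Oberst [2025] do not improve the rate. The hard users lose trust after one mistake that matters to them, an extreme form of algorithm aversion [Dietvorst et al., 2015].

**What if every user has a personal metric?** The exponent grows with $k$ only until $k$ is of order $\sqrt T$.

**Theorem 3.3 (Unrestricted Types).** Let $d=1$.

- (a) Under Assumptions 2.1 and 3.1 alone, a trial with the same arms and at most $(2\kappa T)^{C\sqrt{T\log(2/\varepsilon)}}\,\varepsilon^{-2}\log(2/\delta)$ users estimates $V(\pi_e)$ within $\varepsilon$ with probability at least $1-\delta$.
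- (b) There is an absolute $T_0$ such that, for $T\ge T_0$, $\varepsilon\le1/50$ and every $k\in\{1,2,\dots,\infty\}$,
$$c\min(k,\sqrt T)\log T\ \le\ \log n^*(T,k,1,\varepsilon)\ \le\ C_\varepsilon\min(k,\sqrt T)\log T.$$

Knowledge of the subgroups, in contrast, cannot simply be dropped.

**Proposition 3.4 (Unknown Subgroups).** In the setting of Theorem 3.2, let $k=1$ and $d=2$, but let $J$ be an arbitrary function unknown to the design. For $\varepsilon\le1/18$, the minimax number of users is $\Theta(2^T/\varepsilon^2)$.

All proofs are in Appendix A.

## 4 Recommendations for Pre-trial Design

**Recommendation: Randomize both across and within users.** Variation across arms shows how users respond to different levels of performance. Variation within a user's cases shows how they would rate a model that does not yet exist. Our allocation favors arms in which one advisor is rarely used, because behavior can change fastest there.

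**Recommendation: Record what distinguishes users and cases.** If types are recorded and their population shares are known, Theorem 3.1 can be applied to each type separately. With one subgroup, this reduces the dependence on $T$ from $T^{4k-2}$ to $T^2$. Likewise, each additional subgroup named in advance costs a factor of about $\sqrt T$, whereas an unknown split can have exponential cost.

## 5 Worked Example

In Example 1, take $T=50$ and $k=d=1$. Half of all cases are critical, in a sense unknown to the analyst. An impression is bad exactly when the advice is wrong on a critical case. The mean outcome is $3/4$ if there has been no bad impression and $1/2$ otherwise, so
$$F(\lambda)=\tfrac12+\tfrac14\big(\tfrac{1+\lambda}2\big)^{50}.$$

| Model | Error rate, routine | Error rate, critical | Accuracy | $F(\text{accuracy})$ | Rating $\theta$ | True value |
|---|---|---|---|---|---|---|
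| $\pi_{e0}$ | 10% | 0% | 0.95 | 0.570 | 1.00 | 0.750 |
| $\pi_{e1}$ | 0% | 6% | 0.97 | 0.617 | 0.94 | 0.555 |

An analyst who matches each model to an arm of equal accuracy ranks them incorrectly, even with unlimited data. The swap effect $D_1(\lambda;\mu)=(\theta-\mu)F'(\lambda)$ vanishes exactly at $\mu=\theta$. Proposition 3.1 therefore recovers both values without being told which cases are critical.

## 6 Conclusion and Limitations

When users learn from binary impressions and suitable reference advisors are available, one trial can validate future models without knowledge of how users judge performance. We determined the exponent of its cost for every fixed number of types and known subgroups.

The results have limitations. First, bracketing requires an advisor that users rate at least as highly as the future model, which will usually mean having labels during the trial. Deliberately wrong advice, as in Example 1, belongs in reader studies rather than patient care. Second, past cases must act only through their subgroups and binary impressions. This excludes, for example, learning a skill from the content of a case. Third, the sample sizes are worst-case, grow quickly with $k$, and have large constants that we have not optimized. The lower bounds show that better exponents require further assumptions about users or future models. Finally, we leave open whether the factor $\log T$ is needed when $d\ge2$.

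# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 3.1

We use the multivariate Newton formula of Kergin [1980] and Micchelli [1980], and include its short proof. Let $\int_{[y_0,\dots,y_j]}h$ denote $1/j!$ times the mean of $h(\sum_i\alpha_iy_i)$, with $\alpha$ uniform on the probability simplex.

**Lemma A.1.** If $F$ is a polynomial and $x\in\{\mu_1,\dots,\mu_p\}$, then
$$F(x)=\sum_{j=0}^{p-1}\int_{[\mu_1,\dots,\mu_{j+1}]}\nabla^jF[x-\mu_1,\dots,x-\mu_j].$$

*Proof.* For any polynomial $h$,
$$\int_{[\mu_1,\dots,\mu_j,y,x]}\nabla h[x-y]=\int_{[\mu_1,\dots,\mu_j,x]}h-\int_{[\mu_1,\dots,\mu_j,y]}h.$$
To see this, integrate the left side over the weight of $x$, holding the combined weight of $x$ and $y$ fixed. Now put
$$\mathrm{Rem}_j=\int_{[\mu_1,\dots,\mu_j,x]}\nabla^jF[x-\mu_1,\dots,x-\mu_j].$$
Taking $y=\mu_{j+1}$ shows that the $j$th summand in the lemma equals $\mathrm{Rem}_j-\mathrm{Rem}_{j+1}$. Finally, $\mathrm{Rem}_0=F(x)$, and $\mathrm{Rem}_p=0$ because one of its directions is zero. ∎

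List the possible ratings as $\theta^1,\dots,\theta^k$, with repetitions if necessary. When $\mu_{1:k}$ is this list, each user has $\theta_U-\mu_i=0$ for some $i\le k$. Hence $D_j=0$ for all $j\ge k$, and $Q(\theta^1,\dots,\theta^k)=0$.

For arbitrary $\mu_{1:k}$, append the nodes $\mu_{k+i}=\theta^i$. Apply Lemma A.1 to $F_U$ at $x=\theta_U$, and average using (1):
$$V(\pi_e)=\sum_{j=0}^{2k-1}I_j(\mu_{1:j+1}).$$
Each of the $k$ terms with $j\ge k$ has absolute value at most $Q(\mu_{1:k})$. This proves (2). ∎

### A.2 Proof of Proposition 3.2

**Covering.** Every $x\in[0,1]$ is within $3\ell/\bar T$ of a grid point of some rank $\ell$. For $x\le1/2$, take $\ell=\max(1,\lfloor\sqrt{\bar Tx}\rfloor)$, and use symmetry otherwise.

For an arm $\beta$ with ranks $\ell_1,\dots,\ell_d$, write $\ell_*=\min_r\ell_r$. Call the set of $\lambda\in[0,1]^d$ with $|\lambda_r-\beta_r|\le3\ell_r/\bar T$ for all $r$ its *window*. The windows cover $[0,1]^d$.

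**An unbiased generating function.** Fix an arm $\beta$ and nodes $\mu_{1:j}$. Define
$$W_t=\frac{\pi_e(A_t\mid Z_t)}{b_0(A_t\mid Z_t)+b_1(A_t\mid Z_t)}\in[0,\kappa],\qquad e_t(\lambda)=R_t\lambda_{J_t}+(1-R_t)(1-\lambda_{J_t}).$$
For $\lambda\in\mathbb C^d$ and $u\in\mathbb C^j$, let
$$H(\lambda,u)=2W_{T+1}Y\prod_{t=1}^T\frac{e_t(\lambda)+\sum_{i=1}^ju_i\{W_t-e_t(\mu_i)\}}{e_t(\beta)}.$$
Summing over the two values of $R_t$ and using coverage gives, for $t\le T$ and any function $h$,
$$\mathbb E\Big[h(A_t)\frac{e_t(\lambda)}{e_t(\beta)}\,\Big|\,Z_t\Big]=\sum_ah(a)b_\lambda(a\mid Z_t),\qquad
\mathbb E\Big[h(A_t)\frac{W_t}{e_t(\beta)}\,\Big|\,Z_t\Big]=\sum_ah(a)\pi_e(a\mid Z_t).\tag{3}$$
In the same way, $2W_{T+1}$ reweights the index output to $\pi_e$.

Let $\Gamma_U(\lambda)$ be the law of $(J_t,S_t)$ under $b_\lambda$, given $U$. It is affine in $\lambda$, so it extends to complex $\lambda$. The polynomial $F_U(\lambda)$ is the integral of a fixed $[0,1]$-valued function against $\Gamma_U(\lambda)^{\otimes T}$. By (3), the $t$th factor of $H$ changes the law of $(J_t,S_t)$ into the complex measure
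$$\Gamma_U(\lambda)+\sum_iu_i\{\Gamma_U(\theta_U)-\Gamma_U(\mu_i)\}=\Gamma_U\Big(\lambda+\sum_iu_i(\theta_U-\mu_i)\Big).$$
The steps are independent given $U$, so
$$\mathbb E[H(\lambda,u)]=\mathbb E\Big[F_U\Big(\lambda+\sum_iu_i(\theta_U-\mu_i)\Big)\Big].$$
The coefficient of $u_1\cdots u_j$ on the right is $j!\,D_j(\lambda;\mu_{1:j})$. For a block of $n_\beta$ users, define $\tilde D_j$ as $1/j!$ times this coefficient in the block average of $H$.

**Second moment.** Consider the torus on which $|\lambda_r-\beta_r|=6\ell_r/\bar T$ for all $r$ and $|u_i|=\rho:=\ell_*/(j\kappa\bar T)$ for all $i$. When $j=0$ there are no $u$ variables, and we read $\rho^{-j}$ as $1$.

Write the $t$th factor of $H$ as $1+\eta_t$. Given the cases, the $\eta_t$ are independent, and (3) with $h=1$ shows that they have mean zero. If $J_t=r$, then $|e_t(\beta)\eta_t|\le7\ell_r/\bar T$ on the torus. Therefore
$$\mathbb E[|\eta_t|^2\mid Z_t]\le\frac{49\ell_r^2}{\bar T^2}\Big(\frac1{\beta_r}+\frac1{1-\beta_r}\Big)\le\frac{98}{\bar T}.$$
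It follows that
$$\mathbb E|H|^2\le4\kappa^2(1+98/\bar T)^T\le4e\kappa^2.\tag{4}$$

**Uniformity over a window.** By Cauchy's integral formula, the supremum of $|\tilde D_j-D_j|$ over $\lambda$ in the window is at most $2^d\rho^{-j}/j!$ times the torus average of the absolute error of the block mean of $H$.

The difference $\tilde D_j-D_j$ is affine in each $\mu_i$. Its largest absolute value over the nodes is therefore attained at one of the $2^{dj}$ choices of vertices. Jensen's inequality and (4) give
$$\mathbb E\sup|\tilde D_j-D_j|^2\le\frac{2^{dj}\,4^d\,4e\kappa^2}{n_\beta\,(j!)^2\rho^{2j}}.$$
Using $j^j/j!\le e^j$ and summing a geometric series, we obtain, for some $C_d\ge100$,
$$\sum_{j=0}^m\mathbb E\sup|\tilde D_j-D_j|^2\le\frac{v_\beta}{n_\beta},\qquad v_\beta=(C_d\kappa)^{2m+2}(T/\ell_*)^{2m}\ge1.$$
Take $n_\beta=\lceil16v_\beta/\sigma^2\rceil$. By Markov's inequality, a block has an error exceeding $\sigma$ somewhere in its window with probability at most $1/16$.

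**Medians.** Give arm $\beta$ a total of $B_\beta$ blocks, where $B_\beta$ is the least odd integer at least $\log_2(4^d\prod_r\ell_r^2/\delta)$. Assign each $\lambda$ to a window containing it by a fixed rule. Let $\hat D_j$ be the pointwise median of that arm's block estimates.

The median can fail only if at least half the blocks fail. This has probability at most $2^{B_\beta}16^{-B_\beta/2}=2^{-B_\beta}$. Summing over arms gives
$$\sum_\beta2^{-B_\beta}\le\delta\,4^{-d}\Big(2\sum_{\ell\ge1}\ell^{-2}\Big)^d\le\delta.$$

**Sample size.** Since $m\ge1$, the number of users is at most
$$32(C_d\kappa)^{2m+2}T^{2m}\sigma^{-2}\sum_\beta B_\beta\,\ell_*^{-2}.$$
For $d=1$, the last sum is $O(\log(2/\delta))$, because $\sum_\ell\ell^{-2}\log\ell$ converges. For $d\ge2$, at most $C_dT^{(d-1)/2}$ arms share any value of $\ell_*$, and $B_\beta\le C_d\log(2T/\delta)$. Enlarging $C_d$ gives the stated bound. ∎

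For Remark 3.1, replace the $t$th factor of $H$ by $1$ whenever the three policies coincide at $Z_t$. The mean of $H$ is unchanged. The middle expression in (4) becomes $4\kappa^2(1+98p/\bar T)^T$, so $\bar T=100\max(1,pT)$ suffices.

### A.3 Proofs of Theorem 3.1 and Proposition 3.3

The functions $\hat D_j$ are Lipschitz in the nodes, uniformly in $\lambda$, so $\hat Q$ attains its minimum. On the event of Proposition 3.2,
$$\hat Q(\hat\mu)\le\hat Q(\theta^1,\dots,\theta^k)\le\sigma.$$
This proves Proposition 3.3. On the same event, $Q(\hat\mu)\le2\sigma$ and $|\hat I_j-I_j|\le\sigma$. By (2),
$$|\hat V(\pi_e)-V(\pi_e)|\le k\sigma+2k\sigma=\varepsilon.$$
The sample size follows from Proposition 3.2 with $m=2k-1$, after absorbing $9k^2$ into $C_d^{4k}$. ∎

### A.4 Tools for the Lower Bounds

**A random future model.** Fix a design with $n$ users. Let $X$ be uniform on $(0,1]$ and let $O=\mathbf 1\{X>1/2\}$. Divide $(0,1]$ into $N$ equal cells, where $N$ is a multiple of $2d$. Let $\mathcal E$ be the event that all trial cases fall in distinct cells, and take $N$ large enough that $P(\mathcal E)\ge0.9$.

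Fix $\tau\in[0,1]^d$ with $\tau_1=1/2$. View each cell in subgroup $r$ as a circle, and independently choose a uniformly positioned arc of relative length $\tau_r$. Let $\pi_e$ be the deterministic model that is correct exactly on these arcs. For every draw, its accuracy in subgroup $r$ is exactly $\tau_r$.

For a case and its output, write
$$G=\mathbf 1\{\pi_e(X)=O\},\qquad \xi=2\cdot\mathbf 1\{A=\pi_e(X)\}-1.$$
In all our populations, a user's impressions and outcome depend on $\pi_e$ only through its values on that user's own cases. Let $\mathcal H_i$ consist of all trial cases, the design's randomness, and the outcomes before user $i$. It determines that user's outputs. Since arcs in distinct cells are independent, we have the following fact.

**(F)** *Given $\mathcal E$ and $\mathcal H_i$, the variables $G_t$ of user $i$ are independent $\mathrm{Bernoulli}(\tau_{J_t})$. In particular, the $\xi_t$ in subgroup 1 are independent uniform signs.*

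**Lemma A.2.** Consider two populations, indexed by $\pm$, built from the random model in this way and having binary outcomes. Suppose their values $V^\pm(\pi_e)$ do not depend on the draw and differ by more than $2\varepsilon$. Let $p_i^\pm=P_\pm(Y_i=1\mid\mathcal H_i,\pi_e)$, and suppose $p_i^\pm\in[1/3,2/3]$. If an estimator has error at most $\varepsilon$ with probability at least $9/10$ in both populations for every draw, then
$$\sum_{i=1}^n\mathbb E_+[(p_i^+-p_i^-)^2\mid\mathcal E]\ge1/5.$$

*Proof.* The estimator distinguishes the two joint laws of the model and the data, so their total variation distance is at least $0.8$. The event $\mathcal E$ has the same probability under both, so the conditional laws given $\mathcal E$ have distance at least $0.7$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.98$.

Only outcomes contribute to the chain rule for this divergence. The divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(p')$ is at most $(p-p')^2/\{p'(1-p')\}\le4.5(p-p')^2$. Finally, $0.98/4.5>1/5$. ∎

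**Lemma A.3.** Let $m$ be odd and $x_0<\dots<x_m$. Put $a_i=\prod_{l\ne i}(x_i-x_l)^{-1}$ and $\gamma=2/\sum_i|a_i|$. Let $\nu_\pm$ place mass $\gamma|a_i|$ on each $x_i$ with $\pm a_i>0$. Then $\nu_\pm$ are probability measures supported on alternate nodes, with $(m+1)/2$ atoms each. For every smooth $h$, there is $\zeta\in[x_0,x_m]$ such that
$$\int h\,d(\nu_+-\nu_-)=\gamma\,h^{(m)}(\zeta)/m!.\tag{5}$$
With nodes in $[0,1]$, every $\gamma$ in some interval $(0,\gamma_m]$ is attainable.

*Proof.* The sum $\sum_ia_ih(x_i)$ is the $m$th divided difference of $h$. Its weights alternate in sign and sum to zero, and (5) is the mean value theorem for divided differences. Starting from equally spaced nodes and moving $x_0$ toward $x_1$ sends $\gamma$ continuously to zero. ∎

### A.5 Proof of Theorem 3.2

**Populations.** Let $m=2k-1$. A user's type is a number $x\in[0,1]$, drawn from $\nu_+$ or $\nu_-$ of Lemma A.3. We choose $\gamma$ below.

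Correct outputs always give good impressions. Outside subgroup 1, wrong outputs always give bad impressions. In subgroup 1, a wrong output gives a bad impression with probability $1$ if $G=1$, and with probability $x/T$ if $G=0$. These users do not prefer errors.

Let $K_r$ count the good impressions in subgroup $r$, and define the event
$$\mathcal B_\tau=\big\{|K_r-T\tau_r/d|\le\sqrt{dT}\ \text{ for }r=2,\dots,d\big\}.$$
It is determined by the cases and outputs, and it always holds when $d=1$. Let $\psi$ indicate that $\mathcal B_\tau$ holds and that there was no bad impression in subgroup 1. Set
$$Y=\mathbf 1\{\epsilon_Y\le\tfrac12+\tfrac16g\psi\},\qquad
g=\begin{cases}A_{T+1},&d=1,\\ \xi_{T+1}\mathbf 1\{J_{T+1}=1\},&d\ge2.\end{cases}$$
For $d=1$, this outcome has the two additional properties in the theorem.

**The values are separated.** Under deployment of $\pi_e$, the variable $g$ is independent of $\psi$. Its mean $\bar g$ is $1/2$ if $d=1$ and $1/d$ otherwise. Let $N_1$ count the past cases in subgroup 1. Each of them gives a bad impression with probability $x/(2T)$, so
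$$V^\pm=\frac12+\frac{\bar g}6\int h\,d\nu_\pm,\qquad h(x)=\mathbb E\Big[\mathbf 1\{\mathcal B_\tau\}\Big(1-\frac x{2T}\Big)^{N_1}\Big].$$
These values do not depend on the draw of the model.

By Chebyshev's inequality and a union bound, $\mathcal B_\tau$ has probability at least $3/4$ under deployment. For large $T$, the event $N_1\ge T/(2d)\ge m$ also has probability at least $3/4$. All contributions to $h^{(m)}$ have the same sign, and $(1-1/(2T))^T\ge1/2$. Hence, on $[0,1]$,
$$\frac{|h^{(m)}|}{m!}\ge\frac12\Big(\frac T{2dm}\Big)^m(2T)^{-m}\cdot\frac12=\frac{(4dm)^{-m}}4.$$
Choose $\gamma=144d(4dm)^m\varepsilon$, which is attainable for small $\varepsilon$. By (5) and $\bar g\ge1/(2d)$, the values differ by at least $3\varepsilon$.

**Each trial user carries little information.** Suppose user $i$ receives $w$ wrong outputs on past cases in subgroup 1. Given $\mathcal H_i$, the model and the type $x$, the mean of $\psi$ is
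$$\mathbf 1\{\mathcal B_\tau\}\ \mathbf 1\{G=0\text{ on all }w\text{ cases}\}\ (1-x/T)^w.$$
By (5), the integrals of the last factor under $\nu_+$ and $\nu_-$ differ by at most $\gamma\binom wmT^{-m}$. By (F), the second indicator has conditional mean $2^{-w}$.

The inequality $\binom wm y^m\le(1+y)^w$ at $y=\sqrt2-1$ gives $2^{-w}\binom wm^2\le6^m$. Therefore
$$\mathbb E_+[(p_i^+-p_i^-)^2\mid\mathcal E,\mathcal H_i]\le6^m\gamma^2T^{-2m}\,\mathbf 1\{\mathcal B_\tau\text{ holds for user }i\}.\tag{6}$$
For $d=1$, Lemma A.2 now gives $n\ge T^{2m}/(5\cdot6^m\gamma^2)$, as required.

**The design cannot locate $\tau$.** Let $d\ge2$. By (F), each outcome is a fair coin given $\mathcal E$ and $\mathcal H_i$. The joint law of the cases, outputs and outcomes given $\mathcal E$ therefore does not depend on $\tau$.

Let $\tau_2,\dots,\tau_d$ range over the multiples of $3d^{3/2}/\sqrt T$ in $[0,1]$. This gives at least $c_dT^{(d-1)/2}$ pairwise disjoint events $\mathcal B_\tau$. For one of them, the expected number of users for whom it holds is at most $n/(c_dT^{(d-1)/2})$. For that $\tau$, Lemma A.2 and (6) give
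$$n\ge\frac{c_d\,T^{2m+(d-1)/2}}{5\cdot6^m\gamma^2}.$$
Substituting $m$ and $\gamma$ completes the proof. ∎

### A.6 Proof of Theorem 3.3

We use four classical facts [DeVore and Lorentz, 1993]. Norms are supremum norms.

1. *Favard's inequality.* A smooth function $h$ of period $2\pi$ is within $2K^{-p}\|h^{(p)}\|$ of a trigonometric polynomial of degree less than $K$.
2. *De la Vallée Poussin means.* The average of the Fourier partial sums of orders $K,\dots,2K-1$ has error at most four times that of the best approximation of degree less than $K$.
3. *Alternation.* The error of the best polynomial approximation of degree at most $m-1$ to a continuous function on a compact interval attains its norm, with alternating signs, at $m+1$ points.
4. *Bernstein's inequality.* A polynomial $P$ of degree at most $m$ on $[-L,L]$ satisfies $|P'(x)|\le m\|P\|/\sqrt{L^2-x^2}$.

**Part (a).** Since $\Gamma_U(\lambda)=(1-\lambda)\Gamma_U(0)+\lambda\Gamma_U(1)$, we have $|F_U(\lambda)|\le(|\lambda|+|1-\lambda|)^T$ for complex $\lambda$. Hence $h(v)=F_U(\cos^2(v/2))$ satisfies
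$$|h(v)|\le\cosh^T(\operatorname{Im}v)\le e^{T(\operatorname{Im}v)^2/2}.$$
Cauchy's estimate on discs of radius $\sqrt{p/T}$ gives $\|h^{(p)}\|\le(epT)^{p/2}$ on the real line.

Take $p=\lceil\log(16/\varepsilon)\rceil$, $K=\lceil e^{3/2}\sqrt{pT}\rceil$ and $m=2K-1$. By facts 1 and 2, the de la Vallée Poussin mean of $h$ has error at most $8e^{-p}\le\varepsilon/2$.

Let $t_j$ be the monic Chebyshev polynomial of degree $j$ on $[0,1]$, with roots $\mu_{j,1},\dots,\mu_{j,j}\in[0,1]$. In the variable $\lambda=\cos^2(v/2)$, it is a multiple of $\cos(jv)$. The de la Vallée Poussin mean is thus
$$\sum_{j=0}^m\omega_j\,a_j(F_U)\,t_j(\lambda),$$
where the weights $\omega_j\in[0,1]$ are fixed and $a_j(F)$ is the coefficient of $t_j$ in the Chebyshev expansion of $F$.

By Rodrigues' formula, $t_j(\lambda)\{\lambda(1-\lambda)\}^{-1/2}$ is proportional to the $j$th derivative of $\{\lambda(1-\lambda)\}^{j-1/2}$. Integrating by parts $j$ times, and fixing the constant by taking $F=t_j$, gives
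$$a_j(F)=\mathbb E[F^{(j)}(\Lambda_j)]/j!,\qquad\Lambda_j\sim\mathrm{Beta}(j+\tfrac12,j+\tfrac12).$$
Evaluate the approximation at $\lambda=\theta_U$, where $t_j(\theta_U)=\prod_i(\theta_U-\mu_{j,i})$, and average over users:
$$\Big|V(\pi_e)-\sum_{j=0}^m\omega_j\,\mathbb E_{\Lambda_j}\big[D_j(\Lambda_j;\mu_{j,1},\dots,\mu_{j,j})\big]\Big|\le\varepsilon/2.$$
Proposition 3.2 does not use Assumption 3.2. Substituting its estimates with $\sigma=\varepsilon/(2m+2)$ proves (a).

**Part (b): populations.** The upper bound follows from (a) and Theorem 3.1. For the lower bound, take $T\ge606^2$, and let $m$ be the largest odd integer at most $\min(2k-1,\sqrt T/606)$. Put $L=101m$ and $q=L/\sqrt T\le1/6$.

A user of type $x\in[-L,L]$ has
$$s_x(Z,A)=\frac{1+\mathbf 1\{A=O\}}3+\frac{x\,\xi}{\sqrt T}.$$
This lies in $[1/6,5/6]$. The user does not prefer errors, because $2q\le1/3$.

Let $\varphi$ be the distribution function with density $\sin^2(y)/(\pi y^2)$. This density is the Fourier transform of a nonnegative function on $[-2,2]$ with integral $1/\pi$, so $\|\varphi^{(j)}\|\le2^j$. Also, $\varphi(-5)=1-\varphi(5)\le1/15$. Set
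$$\psi=\varphi\Big(T^{-1/2}\sum_{t\le T}(S_t-\tfrac12)\Big),\qquad Y=\mathbf 1\{\epsilon_Y\le\tfrac12+\tfrac16A_{T+1}\psi\}.$$

**The values are separated.** Under deployment, impressions are independent $\mathrm{Bernoulli}(1/2+x/\sqrt T)$. Let $h(x)$ now denote the mean of $\psi$ in that case. The argument of $\varphi$ has mean $x$ and variance at most $1/4$, so Chebyshev's inequality gives $h(10)\ge0.9$ and $h(-10)\le0.1$.

Let $P$ be the best approximation to $h$ on $[-L,L]$ of degree at most $m-1$. Then $\|h-P\|\le1/2$, so $\|P-1/2\|\le1$. Fact 4 gives $|P'|\le1/100$ on $[-10,10]$. Thus $0.8\le2\|h-P\|+0.2$.

Apply Lemma A.3 at the alternation points from fact 3. The measures $\nu_\pm$ have at most $k$ atoms each and agree on polynomials of degree less than $m$. Their integrals of $h$ therefore differ by $2\|h-P\|\ge0.6$. Since $V^\pm=\frac12+\frac1{12}\int h\,d\nu_\pm$, the values differ by at least $1/20>2\varepsilon$.

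**Each trial user carries little information.** Let $\bar\psi(y)$ be the mean of $\psi$ when the $S_t$ are independent $\mathrm{Bernoulli}(y_t)$. This function is multilinear. For $I\subseteq\{1,\dots,T\}$, its mixed derivative $\partial_I\bar\psi$ is an average of $|I|$-fold differences of $\varphi$ with step $T^{-1/2}$. Hence $|\partial_I\bar\psi|\le(2/\sqrt T)^{|I|}$.

Put $y_t=(1+\mathbf 1\{A_t=O_t\})/3$, which is determined by $\mathcal H_i$. Given also the model and the type, the mean of $\psi$ is
$$\bar\psi(y+x\xi/\sqrt T)=\sum_I(x/\sqrt T)^{|I|}\,\partial_I\bar\psi(y)\prod_{t\in I}\xi_t.$$
Integrating against $\nu_+-\nu_-$ removes all terms with $|I|<m$. By (F), the products of signs are orthonormal given $\mathcal E$ and $\mathcal H_i$. Therefore
$$\mathbb E_+[(p_i^+-p_i^-)^2\mid\mathcal E]\le\frac1{36}\sum_{j\ge m}\binom Tj\,4q^{2j}\Big(\frac4T\Big)^j\le\frac{(4q^2)^m}{m!}\le\Big(\frac{4eq^2}m\Big)^m\le\Big(\frac{184}{\sqrt T}\Big)^m.$$
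The last step uses $q\le1/6$ and $q/m=101/\sqrt T$. Lemma A.2 gives $n\ge\frac15(\sqrt T/184)^m$. Since $m\ge c\min(k,\sqrt T)$, the claim follows for large $T$. ∎

### A.7 Proof of Proposition 3.4

For the upper bound, choose all outputs by fair coins and average
$$2^{T+1}Y\,\mathbf 1\{A_t=\pi_e(X_t)\text{ for all }t\le T+1\}$$
over users. For a randomized model, replace the indicator by $\prod_t\pi_e(A_t\mid X_t)$. The statistic is unbiased and has second moment at most $2^{T+1}$, so Chebyshev's inequality applies.

For the lower bound, draw the model of Appendix A.4 with arcs of relative length $1/2$ in every cell. Let the unknown subgroup be $J=2-G$, and let $S_t=\mathbf 1\{A_t=O_t\}$. Define
$$\psi=\mathbf 1\{S_t=G_t\text{ for all }t\le T\},$$
which is a function of $(J_t,S_t)_{t\le T}$. Take $p^+=1/2+3\varepsilon\psi$ and $p^-=1/2$.

Under deployment, $\psi=1$, so the values differ by $3\varepsilon$. In the trial, the $G_t$ are independent fair coins given $\mathcal E$ and $\mathcal H_i$, so $\psi=1$ with conditional probability $2^{-T}$. Lemma A.2 gives $n\ge2^T/(45\varepsilon^2)$. ∎
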